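\documentclass[onecolumn,amsmath,amssymb,aps,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal resolution of similar patterns by multi-pass local learning in a deep layered network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the deep layered network with paired patterns of Baroffio, Rotondo, and Gherardi, Hebb's rule resolves two patterns of overlap $\rho$ only at loads $O((1-\rho)^2)$. We determine how far this can be improved by presenting the training set $k$ times. We consider all smooth, sign-symmetric rules in which the contribution of a pattern to the weights of a unit depends only on its target and on the fields it produced in earlier passes. These rules are not told which patterns are paired, and they include full-batch gradient descent from zero weights on smooth margin losses. The width is sent to infinity first, and resolution is required at a fixed fidelity $0<\eta\le0.84$. As $\rho\to1$, the optimal resolution capacity is of order $1/\ln\frac1{1-\rho}$ for two passes. For fixed $k\ge3$ it is asymptotic to $1/(2\ln_{k-1}\frac1{1-\rho})$, where $\ln_j$ is the $j$-fold logarithm. At any fixed load up to $0.134$, the Hebbian value for orthogonal patterns, $\ln^*\frac1{1-\rho}+O(1)$ passes are necessary and sufficient, whereas linear rules need at least logarithmically many. The lower bounds follow from showing that, during training, the two patterns of a pair communicate through a power-limited Gaussian channel with feedback.
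\end{abstract}

\maketitle

\section{Introduction}

A network is often asked to keep apart inputs that look almost the same. This is hard for a simple reason: the signal that distinguishes two similar inputs is carried by the few components where they differ, while the interference from the rest of the data is carried by all components.

Baroffio, Rotondo, and Gherardi (BRG) turned this observation into a solvable problem \cite{BRG}. They took the layered network of Domany, Meir, and Kinzel \cite{DMK,MD}, in which every layer has prescribed internal patterns, and arranged the patterns in pairs of overlap $\rho$. With Hebb's rule they found a resolution transition. Above a load $\alpha_{\rm r}(\rho)$, a deep network forgets which member of the pair its input was closer to. The critical load falls from $0.134$ at $\rho=0$ to zero at $\rho=1$.

Two kinds of remedy are classical in the theory of associative memories. If the correlations among patterns are known, Hebb's rule can be reweighted to compensate for them \cite{PV,CKH,Gutfreund,FT}. If they are not, one can use the pseudo-inverse \cite{KS,DKM}, or approach it by repeating a local update until convergence \cite{DO}. The storage capacity of a perceptron with optimal weights is also known for pairs of correlated patterns \cite{LSO}. Recent work on clustered memories has refined the analysis of Hebbian couplings, in both statics and dynamics \cite{Stojnic,CK}. These results do not say how much training is needed to resolve similar patterns when the pairing is not given. Lower bounds on the number of gradient steps are known for worst-case data \cite{ZWLB} and for estimation with independent Gaussian designs \cite{CMW}, and neither setting covers this question.

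In this paper we answer it, in the limit $\rho\to1$, for the smooth, sign-symmetric local rules that make $k$ passes over the training set. Hebb's rule is the case $k=1$. We require resolution at a fixed fidelity. A second pass raises the optimal capacity from $O((1-\rho)^2)$ to the order of $1/\ln\frac1{1-\rho}$, and each further pass adds exactly one more logarithm. From the third pass on we also obtain the leading constant. To our knowledge, neither the bounds nor the rule that attains them were known.

The iterated logarithms come from a connection with information theory. The two members of a pair feel nearly the same noise, and each sees the effect of the other on the weights. They therefore share a Gaussian channel with feedback, whose signal-to-noise ratio is the inverse load. For a point-to-point channel of this kind, Schalkwijk and Kailath \cite{SK}, Zigangirov \cite{Zigangirov}, and Gallager and Nakibo\u glu \cite{GN} showed that errors can decay extremely fast. The optimal decay is a tower of exponentials \cite{GN}. Our rule adapts their idea of transmitting only the current error, and our lower bound is a two-party relative of the converse in Ref.~\cite{GN}. The reduction to the channel uses the cavity method \cite{MPV}, in the spirit of the analysis of first-order methods in Ref.~\cite{CMW}. We prove it for the binary patterns of the model, at every depth.

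\section{Layered network with multi-pass learning of structured data}

\subsection{Architecture and disorder}

We use the model of Ref.~\cite{BRG}. Each layer has $N$ binary units, and $S^{l+1}=\sgn(W^lS^l)$, with $\sgn0=1$. Layer $l$ carries $P=\lfloor\alpha N\rfloor$ pairs of patterns $\xi^l_\mu,\bar\xi^l_\mu\in\{\pm1\}^N$. The pairs of bits $(\xi^l_{j\mu},\bar\xi^l_{j\mu})$ are independent over $j,\mu,l$. Each bit is uniform, and the two bits agree with probability $p$ and differ with probability $q$, where
\[
p=\frac{1+\rho}2,\qquad q=\frac{1-\rho}2,\qquad 0<\rho<1 .
\]
We write $u_\mu=(\xi_\mu+\bar\xi_\mu)/2$ and $v_\mu=(\xi_\mu-\bar\xi_\mu)/2$. The $2P$ patterns of layer $l$ are the rows of a matrix $X^l$. Rows are indexed by $a$, and $\bar a$ is the partner of $a$.

\subsection{Learning rules}

Consider one unit of layer $l+1$, and put $X=X^l$ and $G=XX^\T/N$. The targets $y\in\{\pm1\}^{2P}$ of the unit are the corresponding column of $X^{l+1}$. A \emph{$k$-pass rule} computes, for $t=1,\dots,k$,
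\begin{equation}\label{eq:rule}
c^t_a=f_t(y_a,h^1_a,\dots,h^{t-1}_a),\qquad w^t=\frac1NX^\T c^t,\qquad h^t=Xw^t=Gc^t ,
\end{equation}
and uses $w^k$ as the weight vector of the unit. The functions $f_t$ are odd under a change of sign of all arguments. They are twice differentiable in the fields, with bounded first and second derivatives. They may depend on $\alpha$, $\rho$, and the layer, but not on $N$ or on the unit. The bounds on the derivatives are arbitrary. A rule is \emph{linear} if every $f_t$ is linear.

Hebb's rule is $k=1$, $f_1(y)=y$. Full-batch gradient descent from $w=0$ on a loss $N^{-1}\sum_a\ell(y_ah_a)$ has the form \eqref{eq:rule} whenever $\ell''$ and $\ell'''$ are bounded. Any schedule of step sizes, momentum, and weight decay is allowed. No rule of this class is told which patterns are paired.

\subsection{Order parameters and resolution}

We measure the state of a layer separately on the sites where a pair agrees and where it differs:
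\[
m^+_\mu=\frac{u_\mu\cdot S}{pN},\qquad m^-_\mu=\frac{v_\mu\cdot S}{qN}.
\]
In terms of the overlaps $m,\bar m$ of BRG, $m_1^\pm=(m\pm\bar m)/(1\pm\rho)$. Thus $m_1^+$ identifies the first pair and $m_1^-$ distinguishes its members. Both tend to $1$ if $S=\xi_1$.

A rule \emph{resolves} with fidelity $\eta$ if there is an input $S^0$, with $(S^0,X^0)$ independent of the later layers, such that
\begin{equation}\label{eq:resolve}
\lim_{N\to\infty}\Pp\big(m_1^+\ge\eta\text{ and }m_1^-\ge\eta\text{ at layer }l\big)=1
\quad\text{for all sufficiently large }l .
\end{equation}
Let $\alpha_k(\rho)$ be the supremum of the loads at which some $k$-pass rule resolves. BRG ask only for a fixed point with $m\neq\bar m$. Our definition differs in fixing a threshold, but the asymptotic capacities below do not depend on its value.

For Hebb's rule, the recurrence of BRG gives $m'-\bar m'=(1-\rho)\erf[(m-\bar m)/\sqrt{2\Delta}]$, with a noise variance $\Delta\ge2\alpha$. The slope of this map is at most $(1-\rho)/\sqrt{\pi\alpha}$, so $\alpha_{\rm r}(\rho)\le(1-\rho)^2/\pi$.

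\subsection{Reduction to a feedback channel}

The fields of two partners are $w^t\cdot u\pm w^t\cdot v$. Each term is a Gaussian cross-talk plus a response to the coefficients of the pair itself. Once the successive weight vectors are orthonormalized, these fields obey a simple recursion.

A \emph{pair channel} with $k$ rounds is given by odd functions $g_t(y,\zeta_1,\dots,\zeta_{t-1})$. The targets $(y,\bar y)$ have the law of a pair of bits, and $z_t,\tilde z_t$ are independent standard normal variables. With $g_t=g_t(y,\zeta)$ and $\bar g_t=g_t(\bar y,\bar\zeta)$, the outputs are
\begin{equation}\label{eq:channel}
\begin{aligned}
Y_t&=z_t+\sqrt p\,(g_t+\bar g_t), &\qquad \zeta_t&=\sqrt p\,Y_t+\sqrt q\,\tilde Y_t,\\
\tilde Y_t&=\tilde z_t+\sqrt q\,(g_t-\bar g_t), & \bar\zeta_t&=\sqrt p\,Y_t-\sqrt q\,\tilde Y_t .
\end{aligned}
\end{equation}
The functions must satisfy, in every round, the power constraint
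\begin{equation}\label{eq:power}
\E\big[p(g_t+\bar g_t)^2+q(g_t-\bar g_t)^2\big]=1/\alpha .
\end{equation}
We write $\Pp_{y\bar y}$ for the law of the outputs given the targets.

\begin{lemma}\label{lem:channel}
If a $k$-pass rule resolves with fidelity $\eta$, then there are a pair channel with at most $k$ rounds, a unit vector $\beta$, and a real number $b$ such that
\begin{equation}\label{eq:success}
\Pp_{+-}\Big(|\beta\cdot Y-b|\le\frac{2\sqrt q}{\eta}\,|\beta\cdot\tilde Y|\Big)\ge\eta .
\end{equation}
If the rule is linear, the channel can be taken linear.
\end{lemma}

The proof is in Appendix~\ref{app:channel}. Condition \eqref{eq:success} says that, when the targets differ, the common part of the final field must be confined to a window about as narrow as the differential part.

\section{Results}

\subsection{Optimal resolution capacity}

Let $\ln_j$ and $\exp_j$ denote $j$-fold iterates, and let $\ln^*x$ be the least $j$ with $\exp_j(1)\ge x$.

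\begin{theorem}
Fix $\eta\in(0,0.84]$, and let $q=(1-\rho)/2\to0$.

(a) For two passes, $\alpha_2(\rho)=\Theta(1/\ln(1/q))$. For each fixed $k\ge3$,
\begin{equation}\label{eq:main}
\alpha_k(\rho)=\frac{1+o(1)}{2\ln_{k-1}(1/q)} .
\end{equation}

(b) For each fixed $\alpha\in(0,0.134]$, the least $k$ for which some $k$-pass rule resolves is $\ln^*(1/q)+O(1)$.

(c) For each fixed $\alpha>0$, a linear rule that resolves needs $k\ge(1-o(1))\ln(1/q)/\ln(1+1/\alpha)$.
\end{theorem}

The rules that attain (a) and (b) succeed when the input is $\xi_1^0$ with each bit flipped independently with any fixed probability up to $0.07$. The input may therefore be much farther from the stored pattern than its partner is. We prove the impossibility statements first. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Lower bound on the number of passes}

\begin{lemma}\label{lem:tower}
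For $\eta,\epsilon>0$ there is $\lambda_0$ with the following property. If $\lambda\ge\max\{\lambda_0,1/\alpha\}$, no $k$-pass rule resolves with fidelity $\eta$ in either of these cases:

(i) $k\ge2$ and $\exp_{k-1}(112\lambda)\le1/q$;

(ii) $k\ge3$ and $\exp_{k-2}\big(56e^{(1+\epsilon)\lambda/2}\big)\le1/q$.
\end{lemma}

\begin{proof}
In both cases $q\le e^{-\lambda}$. We show that the probability in \eqref{eq:success} tends to zero as $\lambda\to\infty$, uniformly in $k$ and in the channel.

Put $D_0=0$, $D_1=2\lambda$, and $D_t=e^{14D_{t-1}}$, except that $D_2=e^{(1+\epsilon)\lambda/2}$ in case (ii). When the recursion applies, $56D_t\le e^{56D_{t-1}}$. Hence either hypothesis gives
\begin{equation}\label{eq:budget}
e^{D_{k-1}}\le q^{-1/56},\qquad D_k\le q^{-1/4}.
\end{equation}
These inequalities persist if $k$ is decreased, so we let $k$ be the number of rounds of the channel.

\emph{Change of measure.} Define $M_t>0$ by $4M_t^2=D_t-D_{t-1}$, so that $M_t^2\ge D_t/8$. Let $\mathcal G_t$ be the set of sequences $\zeta$ with $|g_s(\pm1,\zeta)|\le M_s$ for all $s\le t$. Membership in $\mathcal G_t$ is decided before round $t$. Oddness and \eqref{eq:power} give $g_1=\kappa y$ with
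\[
4\kappa^2=\frac1{\alpha(p^2+q^2)}\le D_1 ,
\]
so $\mathcal G_1$ contains every sequence. If $\zeta,\bar\zeta\in\mathcal G_t$, the shift $(Y-z,\tilde Y-\tilde z)$ has squared length at most $D_t$ over the first $t$ rounds.

Let $\Pp_0$ be the law under which all outputs $Y_t,\tilde Y_t$ are independent standard normal. For an event $\mathcal A\subset\{\zeta,\bar\zeta\in\mathcal G_t\}$ determined by the first $t$ rounds,
\begin{equation}\label{eq:change}
\Pp_{y\bar y}(\mathcal A)^2\le e^{D_t}\,\Pp_0(\mathcal A),\qquad
\Pp_0(\mathcal A)^2\le e^{D_t}\,\Pp_{y\bar y}(\mathcal A).
\end{equation}
To see this, switch off the shifts from the first round $s$ at which $\zeta$ or $\bar\zeta$ is outside $\mathcal G_s$. This does not change the probability of $\mathcal A$. The Gaussian likelihood ratios in both directions then have second moment at most $e^{D_t}$, and the Cauchy--Schwarz inequality gives \eqref{eq:change}.

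\emph{Large amplitudes are rare even when the targets differ.} The constraint \eqref{eq:power} says little about such pairs directly, since they have probability $q$. We transfer the information from pairs with equal targets.

For $t\ge2$, the set $\mathcal G_{t-1}\setminus\mathcal G_t$ is a union of four sets of the form
\[
A=\{\zeta\in\mathcal G_{t-1}:\ \pm g_t(y,\zeta)>M_t\}.
\]
If both targets equal $y$ and both sequences lie in $A$, then $|g_t+\bar g_t|>2M_t$. These targets have probability $p/2$, so \eqref{eq:power} gives
\begin{equation}\label{eq:AA}
\Pp_{yy}(\zeta,\bar\zeta\in A)\le\frac{\lambda}{2p^2M_t^2}\le\frac{16\lambda}{D_t}.
\end{equation}
Under $\Pp_0$, the vectors $\zeta$ and $\bar\zeta$ are standard normal with correlation $\rho>0$. They are independent and identically distributed given a common Gaussian component, so
\begin{equation}\label{eq:positive}
\Pp_0(\zeta\in A)^2\le\Pp_0(\zeta,\bar\zeta\in A).
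\end{equation}
Write $D=D_{t-1}$, and note that $16\lambda\le e^D$. Combining \eqref{eq:change}--\eqref{eq:positive}, we obtain, whenever $D_t=e^{14D}$,
\[
\Pp_{+-}(\zeta\in A,\ \bar\zeta\in\mathcal G_{t-1})\le e^{D/2}\Big(\frac{16\lambda e^D}{D_t}\Big)^{1/8}\le e^{-D}.
\]
The same bound holds with $\zeta$ and $\bar\zeta$ exchanged.

It remains to treat $t=2$ in case (ii). In the first round the shift is deterministic given the targets. Its squared length is at most $\lambda/p$ for equal targets, and at most $2q\lambda\le1$ for opposite targets. H\"older's inequality with exponent $r=1+\epsilon/2$, together with \eqref{eq:AA}, gives
\[
\Pp_0(\zeta,\bar\zeta\in A)\le\Big(\frac{16\lambda\,e^{r\lambda/(2p)}}{D_2}\Big)^{1-1/r}\longrightarrow0 .
\]
By \eqref{eq:positive}, $\Pp_{+-}(\zeta\in A)^2\le e\,\Pp_0(\zeta\in A)\to0$, and likewise for $\bar\zeta$. Summing over $t$, we conclude in both cases that $\Pp_{+-}(\zeta,\bar\zeta\in\mathcal G_k)\to1$.

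\emph{The last round.} On this event the whole shift has length at most $q^{-1/8}$, by \eqref{eq:budget}. Outside a further event of probability $2q^{1/4}$, both $|\beta\cdot\tilde Y|$ and $|Y_k|$ are at most $2q^{-1/8}$. The event in \eqref{eq:success} then implies
\[
|\beta\cdot Y-b|\le4q^{3/8}/\eta .
\]
If $|\beta_k|\ge q^{1/4}$, the fresh noise $z_k$ bounds the probability of this by $4q^{1/8}/\eta$. If $|\beta_k|<q^{1/4}$, it implies
\[
\Big|\sum_{t<k}\beta_tY_t-b\Big|\le6q^{1/8}/\eta .
\]
This last event has $\Pp_0$-probability at most $6q^{1/8}/\eta$, and it involves only $k-1$ rounds. By \eqref{eq:change} and \eqref{eq:budget}, its intersection with $\{\zeta,\bar\zeta\in\mathcal G_{k-1}\}$ has $\Pp_{+-}$-probability at most $(6q^{1/8-1/56}/\eta)^{1/2}\to0$.
\end{proof}

Case (i) with $k=2$ gives $\alpha_2\le112/\ln(1/q)$ for small $q$. Case (ii) with $\lambda=2\ln_{k-1}(1/q)/(1+2\epsilon)$ gives the upper bound in \eqref{eq:main}. Case (i) with $\lambda$ fixed shows that $\ln^*(1/q)-O(1)$ passes are necessary at any fixed load.

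\subsection{Linear rules}

For a linear channel, $g(y,\zeta)=ay+L\zeta$, with $a\in\mathbb R^k$ and $L$ strictly lower triangular. With $B=(I-2pL)^{-1}$, the solution of \eqref{eq:channel} is
\[
Y=B\big[z+\sqrt p\,(y+\bar y)a\big],\qquad
\tilde Y=(I-2qL)^{-1}\big[\tilde z+\sqrt q\,(y-\bar y)a\big].
\]
The power constraint gives $\|B-I\|_F^2+4p^2\|Ba\|^2\le k/\alpha$. Put $\lambda=1+1/\alpha$. Since $B$ is triangular with unit diagonal, $\det B=1$ and $\|B\|_F^2\le k\lambda$. The arithmetic--geometric mean inequality, applied to the $k-1$ largest squared singular values, gives $\|B^{-1}\|^2\le e\lambda^{k-1}$. Consequently $\|a\|^2\le ek\lambda^k$ and $\|L\|\le2\|B^{-1}\|$.

Suppose that $qk\lambda^k$ is smaller than a suitable absolute constant. Then $\|2qL\|\le1/2$ and $\E_{+-}|\beta\cdot\tilde Y|\le4$. Under $\Pp_{+-}$, the variable $\beta\cdot Y$ is normal, independent of $\tilde Y$, and has standard deviation at least $1/\|B^{-1}\|$. The probability in \eqref{eq:success} is therefore at most $8\sqrt{eq\lambda^k}/\eta$. Resolution thus requires $qk\lambda^k\ge c\eta^4$, which proves part (c).

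\subsection{An asymptotically optimal rule}

Let $\Pi_\pm$ be the projections $(\Pi_\pm y)_a=(y_a\pm y_{\bar a})/2$, and put $s=\Pi_+y$ and $d=\Pi_-y$. If the pairing were known, one could use the coefficients $s/(2p)+d/(2q)$. Denoting the next layer by primes, this gives
\begin{equation}\label{eq:ideal}
W^*=\frac1N\sum_\mu\Big(\frac{u'_\mu u_\mu^\T}p+\frac{v'_\mu v_\mu^\T}q\Big),
\end{equation}
which is the layered version of the hierarchical rules of Refs.~\cite{PV,CKH}. Our rule uses its first $k-1$ passes to learn $s$.

Fix $\theta\in(0,1/4]$ and an integer $1\le n<k$. Let $\phi$ be smooth, odd, and nondecreasing, with $\phi=0$ on $[0,\theta]$ and $\phi=1$ on $[2\theta,\infty)$. Let $\phi_t$ be the identity for $t<n$, and $\phi_t=\phi$ for $t\ge n$. Starting from $\hat s^0=0$, set
\begin{equation}\label{eq:scheme}
\begin{gathered}
c^t=y-\hat s^{t-1},\qquad \hat s^t=\phi_t\big(\hat s^{t-1}+h^t/2\big)\qquad(t<k),\\
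c^k=\frac{\hat s^{k-1}}{2p}+\frac{y-\hat s^{k-1}}{2q}.
\end{gathered}
\end{equation}
This is a $k$-pass rule. The idea is that a pair with a correct estimate has $c_a=-c_{\bar a}$, so it nearly cancels out of the weight vector. The variance of the cross-talk is then proportional to the fraction of wrong estimates. The next fraction of wrong estimates is exponentially small in the inverse of this variance. Appendix~\ref{app:rule} turns this into a proof of the following statement.

\begin{lemma}\label{lem:learn}
Let $q$ be small enough, and consider one of these cases:

(i) $k=2$ and $\alpha=c/\ln(1/q)$, with $c$ a small absolute constant;

(ii) $k\ge3$ and $\epsilon\in(0,1)$ are fixed, and $\alpha=(1-\epsilon)/(2\ln_{k-1}(1/q))$;

(iii) $\alpha\le0.134$ is fixed, and $k=\ln^*(1/q)+C$ with $C$ a large absolute constant.

\noindent Then $\theta$ and $n$ can be chosen so that, with probability tending to one over $X$, we have $\|G\|\le4$ and
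\begin{equation}\label{eq:learn}
\E_y\big[b\cdot(\hat s^{k-1}-s)\big]^2\le q^9\|b\|^2\qquad\text{for every }b\in\mathbb R^{2P}.
\end{equation}
\end{lemma}

\subsection{Propagation through the layers}

We finish the proof of the Theorem by showing that the rule resolves in each case of Lemma~\ref{lem:learn}. In all three, $q^{1/3}\le\alpha\le0.134$.

Let $H=w^k\cdot S$ be the field of a unit, and let $H^*$ be its field under \eqref{eq:ideal}. Writing $s_\mu,d_\mu$ for the entries at the first member of pair $\mu$,
\[
H^*=s_1m_1^++d_1m_1^-+\mathcal N,\qquad
\mathcal N=\sum_{\mu\ne1}\mathcal N_\mu,\qquad \mathcal N_\mu=s_\mu m^+_\mu+d_\mu m^-_\mu .
\]
Given $X$ and $S$, the terms $\mathcal N_\mu$ are independent and centered, with total variance $\Delta=\sum_{\mu\ne1}[p(m_\mu^+)^2+q(m_\mu^-)^2]$. Moreover
\[
H-H^*=\frac12\Big(\frac1p-\frac1q\Big)(\hat s^{k-1}-s)\cdot\frac{XS}N,\qquad \Big\|\frac{XS}N\Big\|^2\le\|G\|.
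\]
Thus \eqref{eq:learn} gives $\E_y(H-H^*)^2\le q^7$ for every $S$. Conditionally on any value of the targets of any one pair,
\begin{equation}\label{eq:close}
\Pp_y(|H-H^*|>q^2)\le2q^2 .
\end{equation}

We claim that the following properties pass from each layer to the next, with probability tending to one:
\begin{enumerate}
\item $m_1^\pm\ge0.842$ and $\Delta\le0.3544$; in particular $m_1^\pm\ge\sqrt{2\Delta}$.
\item $|m_\mu^\pm|\le q$ for all $\mu\ne1$.
\item The pairs $\mu\ne1$ with both $|m^\pm_\mu|\le2N^{-1/4}$ contribute at least $\alpha$ to $\Delta$.
\end{enumerate}
Assume them at one layer, and condition on $X$ and $S$. Write $S'=\sgn H$, and let $\hat m^\pm_\mu$ be the conditional means of the next overlaps. Below, $o_q(1)$ denotes a quantity that vanishes with $q$, uniformly in the layer and in $\alpha$, once $N$ is large.

\emph{Signal.} We have $|\mathcal N_\mu|/\sqrt\Delta\le q^{5/6}$. By the Berry--Esseen theorem, $\mathcal N/\sqrt\Delta$ is within $Cq^{5/6}$ of a standard normal in Kolmogorov distance. With \eqref{eq:close}, this gives
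\[
\hat m_1^\pm=\erf\big(m_1^\pm/\sqrt{2\Delta}\big)+o_q(1)\ge0.8427-o_q(1).
\]

\emph{Noise.} Let $\psi$ be the orthonormal family $(s_\mu/\sqrt p,\,d_\mu/\sqrt q)_{\mu\ne1}$. We show that
\begin{equation}\label{eq:levelone}
\|\E S'\psi\|\le\sqrt{2/\pi}\,e^{-1}+o_q(1).
\end{equation}
Condition on the targets of the first pair. Then $\sgn H^*$ is a step function of $\mathcal N/\sqrt\Delta$, with its jump at distance at least $\sqrt2$ from the origin. Smooth the jump over an interval of length $q^{1/4}$, obtaining a monotone function $\Theta$ with $|\Theta''|\le Cq^{-1/2}$. The $L^2$ distance between $S'$ and $\Theta=\Theta(\mathcal N/\sqrt\Delta)$ is $o_q(1)$. By Bessel's inequality it suffices to bound $\|\E\Theta\psi\|$.

Write a unit linear combination of the $\psi$'s as $\sum_\mu T_\mu$, with $T_\mu$ depending only on pair $\mu$. Expanding $\Theta$ in $\mathcal N_\mu$ gives
\[
\E[\Theta T_\mu]=\frac{\E[T_\mu\mathcal N_\mu]}{\sqrt\Delta}\,\E\Theta'+O(q^{1/3})\frac{\E|T_\mu\mathcal N_\mu|}{\sqrt\Delta}.
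\]
By Cauchy--Schwarz, $\sum_\mu\E|T_\mu\mathcal N_\mu|\le\sqrt\Delta$. By Berry--Esseen, $0\le\E\Theta'\le\sqrt{2/\pi}\,e^{-1}+o_q(1)$. This proves \eqref{eq:levelone}.

\emph{Other pairs.} Fix $\mu\ne1$, and replace the small terms of $\mathcal N-\mathcal N_\mu$, those in property 3, by a normal variable of the same variance. The distribution function changes by $o(1)$ as $N\to\infty$, uniformly in $\mu$. The resulting variable has a density whose derivative is bounded by $C/\alpha$, and its distribution function is within $Cq^{5/6}$ of a centered normal one.

The inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$ now shows that the two densities differ by at most $Cq^{1/4}$. Every centered normal density is below $0.303$ at distance at least $0.8$ from the origin. Using \eqref{eq:close}, we get for small $q$ and large $N$
\[
|\hat m_\mu^\pm|\le\Pp\big(|H^*-\mathcal N_\mu|\le q+q^2\big)+4q^2\le0.7q .
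\]

\emph{Fluctuations.} Given $X$ and $S$, the units of the next layer, together with their targets, are independent and identically distributed. By Hoeffding's inequality, all the new overlaps are within $N^{-1/4}$ of their means with probability tending to one.

A fixed set $\mathcal S$ of pairs $\mu\ne1$ contributes $\|N^{-1}\sum_iA_i\|^2$ to the new variance $\Delta'$. Here the $A_i$ are independent copies of $S'\psi_{\mathcal S}$, and $\E A_iA_i^\T=I$. The diagonal terms of this square give $2|\mathcal S|/N+o(1)$. The off-diagonal terms have variance $O(1/N)$. The contribution is therefore
\[
\|\E S'\psi_{\mathcal S}\|^2+2|\mathcal S|/N+o(1)
\]
in probability. Taking all pairs $\mu\ne1$ gives
\[
\Delta'\le2\alpha+\frac2\pi e^{-2}+o_q(1)\le0.3542+o_q(1).
\]
By Bessel's inequality, all but $O(\sqrt N)$ pairs have both $|\hat m^\pm_\mu|\le N^{-1/4}$. Taking these pairs for $\mathcal S$ gives property 3. The claim follows.

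For the noisy input described after the Theorem, $\hat m_1^\pm\ge0.86$ and all other means vanish. The fluctuation argument then gives the three properties at layer $0$. Hence \eqref{eq:resolve} holds at every layer, and the Theorem is proved.

\section{Discussion}

The collapse of the resolution capacity found by BRG is a property of one-shot learning, and it can be removed with very little repetition. Within the class \eqref{eq:rule} it cannot be removed by a bounded number of passes. The obstruction is the limited power \eqref{eq:power} with which a pattern can inform its partner. Nonlinearity is essential to the fast rate, since it lets a rule spend this power on the few pairs that are still in doubt.

The lower bounds have a definite scope. They concern a fixed fidelity, and do not exclude a contrast $m_1^-$ that vanishes as $\rho\to1$. They do not cover random initial weights, mini-batches, nonlinear operations on individual weights, or communication among the units of a layer. The rule \eqref{eq:scheme} is designed for the task, and we do not claim that gradient descent on a standard loss attains its rate. We have not optimized the additive constant in part (b), and the leading constant for two passes remains open.

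It would be interesting to add independent noise to the fields during training. The feedback in \eqref{eq:channel} would then be noisy, and for point-to-point channels this destroys the tower of exponentials (see the discussion in Ref.~\cite{GN}). The number of passes needed for resolution may be similarly sensitive.

\appendix

\section{Derivation of the pair channel}\label{app:channel}

Fix $l\ge1$ such that \eqref{eq:resolve} holds at layers $l$ and $l+1$. Put $X=X^l$ and $S=S^l$. Let $x_j$ be the columns of $X$, and $\Sigma=\E x_jx_j^\T$. All units of a layer use the same rule, so $S_j=F(x_j)$, where $F$ is a random Boolean function independent of $X$ and $y$.

Here constants may depend on the rule, on $\alpha$, and on $\rho$. We write $O_*(a_N)$ for a quantity whose norm, divided by $a_N$, has all moments bounded. We write $o_*(1)$ for one that tends to zero in every $L^r$. Both are uniform in the indices. We use the standard bound $\|X\|=O_*(\sqrt N)$. We also use that, for a vector $x$ made of independent, bounded, centered blocks of size at most two,
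\begin{equation}\label{eq:standard}
b\cdot x=O_*(\|b\|),\qquad \operatorname{Var}(x\cdot Ax)\le C\|A\|_F^2 .
\end{equation}

\subsection{Redundant passes}

Suppose that $f_t$ is a linear combination of the earlier functions. Then $w^t$ and $h^t$ are the same combination of the earlier vectors. If $t<k$, we delete the pass and substitute for $h^t$. If $t=k$, we stop at the last pass that occurs in the combination, and use $f_k$ there. The combination is not zero, since a constant output does not resolve.

We may thus assume that $f_1,\dots,f_k$ are linearly independent, at the cost of decreasing $k$. These operations preserve linearity.

\subsection{Linear response}

Stack the $k$ passes into single vectors $c,h,w$, with $G$ and $X$ acting on each pass. Let $J$ be the block matrix with blocks $J_{ts}=\operatorname{diag}(\partial f_t/\partial h^s)$ for $s<t$, and zero otherwise. Define
\[
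\Gamma=J(I-GJ)^{-1}.
\]
The inverse is a finite sum, so $\|\Gamma\|=O_*(1)$.

A subscript $0$ will denote the system from which either one column or the first pair has been removed. In both cases the fields of the remaining patterns satisfy $h^t=G_0c^t+\sum_i\lambda_i^tz_i$, with one or two terms in the sum.
\begin{itemize}
\item For column $j$, take $z=x_j/\sqrt N$ and $\lambda^t=z\cdot c^t=\sqrt Nw_j^t$.
\item For the first pair, with $u=u_1$ and $v=v_1$, take $z_+=X_0u/N$, $z_-=X_0v/N$, and $\lambda^t_\pm=c_1^t\pm\bar c^{\,t}_1$.
\end{itemize}
The Lipschitz property gives $\|c_0\|=O_*(\sqrt N)$ and $\|c^t-c_0^t\|\le O_*(1)\sum_{s<t}|\lambda^s|$. It follows that
\[
|\lambda^t|\le O_*(1)\Big(1+\sum_{s<t}|\lambda^s|\Big).
\]
For a column this uses $z\cdot c_0^t=O_*(1)$. For the pair it uses $w_0^s\cdot u,\ w_0^s\cdot v=O_*(1)$, and $\|w^s-w_0^s\|\le O_*(N^{-1/2})\sum_{s'\le s}|\lambda^{s'}|$. Hence $\lambda=O_*(1)$. In particular, every $c^t_a$ and every $\sqrt Nw^t_j$ is $O_*(1)$.

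By Taylor's formula, $c-c_0=J_0(h-h_0)+\varepsilon$, with $\|\varepsilon^t\|_2\le C\sum_{s<t}\|h^s-h_0^s\|_4^2$. Therefore
\[
h-h_0=(I-G_0J_0)^{-1}\Big(\sum_iz_i\lambda_i+G_0\varepsilon\Big).
\]
For a matrix $A$ determined by the reduced system, with $\|A\|=O_*(1)$, Eq.~\eqref{eq:standard} gives $\|Az_i\|_4=O_*(N^{-1/4})$. Induction on $t$ yields $\|h-h_0\|_4=O_*(N^{-1/4})$ and $\varepsilon=O_*(N^{-1/2})$. Thus, on the remaining patterns,
\begin{equation}\label{eq:response}
c-c_0=\Gamma_0\sum_iz_i\lambda_i+O_*(N^{-1/2}),\qquad \|J-J_0\|=o_*(1).
\end{equation}

Define the $k\times k$ matrices
\[
\gamma_{ts}=\frac{\tr(\Gamma_{ts}\Sigma)}N,\qquad R=(I-\gamma)^{-1},\qquad Q_{ts}=w^t\cdot w^s,\qquad \mathcal K_{ts}=\frac{c^t\cdot\Sigma c^s}N .
\]
The matrix $R$ is lower triangular with unit diagonal. Each removal changes these four matrices by $o_*(1)$. For $\gamma$, this is because $\Gamma$ changes by a matrix of bounded rank and norm $O_*(1)$, plus a matrix of norm $o_*(1)$.

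\subsection{Removal of a column}

Write $z^\T\Gamma z$ for the $k\times k$ matrix of the quadratic forms of the blocks. By \eqref{eq:standard}, $z^\T\Gamma_0z=\gamma+o_*(1)$. The matrix $\Gamma'=J(I-G_0J)^{-1}$ is within $o_*(1)$ of $\Gamma_0$, and it satisfies $\Gamma=\Gamma'+\Gamma'zz^\T\Gamma$. Taking quadratic forms in this identity, and multiplying \eqref{eq:response} by $z^\T$, we find
\begin{equation}\label{eq:column}
I+z^\T\Gamma z=R+o_*(1),\qquad \sqrt N\,w_j=R\,\omega_j+o_*(1),
\end{equation}
where $\omega_j^t=z\cdot c_0^t$.

We also need an averaging property. Let $b$ be a function of a column, determined by $F$, with $|b|\le1$ and mean $\bar b$. Then
\begin{equation}\label{eq:average}
\sum_jb(x_j)\,w_jw_j^\T=\bar b\,R\,\mathcal K R^\T+o_*(1).
\end{equation}
To prove it, put $B=\E_x[b(x)xx^\T]$, so that $\|B\|\le2$. The variable
\[
\Xi_j=b(x_j)\omega_j^t\omega_j^s-c_0^t\cdot Bc_0^s/N
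\]
is centered given everything except $x_j$. Removing a second column $i$ changes $c_0$ by an $O_*(1)$ vector independent of $x_j$. So $\Xi_j$ is within $O_*(N^{-1/2})$ of a variable independent of $x_i$. Hence $\E\,\Xi_i\Xi_j\to0$, and $N^{-1}\sum_j\Xi_j=o_*(1)$.

It remains to replace $B$ by $\bar b\Sigma$ in $c^t\cdot Bc^s/N$. Put $B'=B-\bar b\Sigma$. For every matrix $A$ we have $\tr(AB')=\operatorname{Cov}(b(x),x\cdot Ax)$, so $\|B'\|_F\le C$ by \eqref{eq:standard}. The vector $c$ is independent of $F$. Since the rule is odd, reversing the patterns and targets of one pair reverses the coefficients of that pair and leaves all others unchanged. The law of $c$ is therefore invariant under independent sign changes of the pairs. This gives $\E(c^t\cdot B'c^s)^2\le CN$, and \eqref{eq:average} follows.

Taking $b=1$ shows that $Q=R\mathcal KR^\T+o_*(1)$.

\subsection{Removal of the first pair}

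Equation \eqref{eq:response} gives
\[
w-w_0=\frac1N\mathbf R\,(u\lambda_++v\lambda_-)+O_*(1/N),\qquad \mathbf R=I+\frac1NX_0^\T\Gamma_0X_0 .
\]
By \eqref{eq:column}, applied to the reduced system, the $k\times k$ block $\mathbf R_{jj}$ equals $R_0+o_*(1)$.

Let $\E_0$ denote expectation over $u,v$, given $F$ and the reduced system. If $b_j$ is a bounded function of $x_j$, determined by $F$, then \eqref{eq:standard} gives
\begin{equation}\label{eq:bilinear}
\frac{b^\T\mathbf Ru}N=R_0\,\frac1N\sum_j\E_0[b_ju_j]+o_*(1),
\end{equation}
and similarly for $v$. In particular, $U=(w^t\cdot u)_t$ and $V=(w^t\cdot v)_t$ satisfy
\begin{equation}\label{eq:UV}
U=w_0\cdot u+pR_0\lambda_++o_*(1),\qquad V=w_0\cdot v+qR_0\lambda_-+o_*(1),
\end{equation}
where $\lambda_\pm=f(y_1,U+V)\pm f(\bar y_1,U-V)$.

Next define $b^+_j=\E_0[S_ju_j]/p$ and $b^-_j=\E_0[S_jv_j]/q$. These are functions of the reduced column, bounded by one. Let $\hat m^\pm$ be their means given $F$. By the law of large numbers, $m_1^\pm-\hat m^\pm\to0$ in probability. For $S^\perp=S-\hat m^+u-\hat m^-v$ we have
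\[
\E_0[S^\perp_ju_j]=p(b_j^+-\hat m^+),\qquad \E_0[S^\perp_jv_j]=q(b_j^--\hat m^-).
\]
The averages of these quantities over $j$ tend to zero. By \eqref{eq:bilinear}, the field of the unit is
\begin{equation}\label{eq:field}
H=w^k\cdot S=\hat m^+U^k+\hat m^-V^k+H_0+o_*(1),\qquad H_0=w_0^k\cdot S^\perp .
\end{equation}

Under $\E_0$, the vector $(w_0\cdot u,\,w_0\cdot v,\,H_0)$ is a sum of independent terms, and $\sum_j|w_{0,j}|^3=o_*(1)$. The central limit theorem applies. The first two components are centered and uncorrelated, with covariances $pQ_0$ and $qQ_0$. Their covariances with $H_0$ are multiples of $\sum_jw^t_{0,j}w^k_{0,j}(b^\pm_j-\hat m^\pm)$, which tend to zero by \eqref{eq:average}. The three components are therefore asymptotically independent normal variables under $\E_0$. They do not depend on the targets of the first pair.

\subsection{Self-consistency and limit}

Consider the triangular recursion \eqref{eq:UV} without error terms, with response matrix $R$ and with independent normal sources of covariances $pQ$ and $qQ$. Let $\Psi(Q,R)$ be the expectation of $p\lambda_+\lambda_+^\T+q\lambda_-\lambda_-^\T$ in this recursion. It is continuous and has polynomial growth.

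The matrix $\mathcal K$ is $N^{-1}$ times the sum of $p\lambda_+\lambda_+^\T+q\lambda_-\lambda_-^\T$ over all pairs. The matrix $\varphi=\mathcal K-\alpha\Psi(Q,R)$ is symmetric under permutations of the pairs, and it changes by $o_*(1)$ when one pair is removed. Exchangeability and the previous subsection give
\[
\E\tr(\varphi\mathcal K)=\alpha\,\E\tr\big(\varphi_0\Psi(Q_0,R_0)\big)+o(1)=\alpha\,\E\tr\big(\varphi\,\Psi(Q,R)\big)+o(1).
\]
Hence $\E\|\varphi\|_F^2\to0$.

Pass to a subsequence along which $Q_0$, $R_0$, $\hat m^\pm$, and the conditional mean and variance of $H_0$ converge jointly in law. The mean is allowed to tend to $\pm\infty$. The limiting parameters satisfy, almost surely,
\[
Q=\alpha R\,\Psi(Q,R)R^\T,\qquad \hat m^+\ge\eta,\qquad|\hat m^-|\le1 .
\]

The matrix $Q$ is positive definite. Indeed, suppose that its leading block of size $t-1$ is. Then the first $t-1$ fields of the pair have full support, for each value of the targets. A null vector of the leading block of $\Psi$ of size $t$ would give a linear relation among $f_1,\dots,f_t$, which we have excluded. Since $R$ is triangular and invertible, the leading block of $Q$ of size $t$ is positive definite too.

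Write $Q=\Lambda\Lambda^\T$ with $\Lambda$ lower triangular, and set
\[
U=\sqrt p\,\Lambda Y,\qquad V=\sqrt q\,\Lambda\tilde Y,\qquad g(y,\zeta)=\Lambda^{-1}Rf(y,\Lambda\zeta).
\]
Then \eqref{eq:UV} becomes \eqref{eq:channel}, and the equation for $Q$ implies \eqref{eq:power}.

Finally, the expectation of $m_1^-$ at layer $l+1$ equals $\Pp_{+-}(H\ge0)-\Pp_{-+}(H\ge0)$. Its lower limit is at least $\eta$, by \eqref{eq:resolve}. In the limit, exchanging the two targets reverses $V$ and leaves the law otherwise unchanged. The portmanteau theorem and \eqref{eq:field} give
\[
\begin{aligned}
\eta&\le\Pp_{+-}\big(\hat m^+U^k+H_0+\hat m^-V^k\ge0\big)-\Pp_{+-}\big(\hat m^+U^k+H_0-\hat m^-V^k>0\big)\\
&\le\Pp_{+-}\big(|\hat m^+U^k+H_0|\le|V^k|\big).
\end{aligned}
\]
Given the parameters, $H_0$ is independent of $(U,V)$. So the inequality also holds for some fixed value of the parameters and some finite value of $H_0$. Taking $\beta$ to be the normalized last row of $\Lambda$ proves Lemma~\ref{lem:channel}.

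\section{Convergence of the rule}\label{app:rule}

Here constants may depend on $\theta$, but not on $q$, $\alpha$, $t$, or $N$. All statements are for $q$ small enough, and then for $N$ large enough.

\subsection{The pattern matrix}

For $a$ in pair $\mu$ and $a'$ in pair $\nu$, put $Z_{aa'}=\frac12[u_\mu\cdot u_\nu/(pN)-\delta_{\mu\nu}]$, and define $E$ by
\[
G/2=\Pi_++Z+E .
\]
Note that $Z=\Pi_+Z\Pi_+$. The Bai--Yin theorem \cite{BY} states that a $P\times N$ matrix of independent, identically distributed, centered, bounded entries of unit variance has extreme singular values $(1\pm\sqrt\alpha+o(1))\sqrt N$, for $\alpha<1$. We apply it to the matrices with rows $u_\mu/\sqrt p$ and $v_\mu/\sqrt q$, noting that $2\sqrt\alpha+\alpha<0.87$. Together with Bernstein's inequality, it gives, with probability tending to one,
\[
\|Z\|\le0.9,\qquad\|E\|\le C\sqrt q,\qquad\max_{a,a'}|Z_{aa'}|\le N^{-1/3},\qquad\max_a2\sum_{a'}Z_{aa'}^2\le\alpha+q .
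\]
Fix such an $X$. From now on only $y$ is random. We have $\|G\|\le4$, and $T=I-G/2$ has norm at most one.

Write $\chi^t=\hat s^t-s$ for the error, and define $\nu^t$ by
\begin{equation}\label{eq:nu}
s+\nu^t=\hat s^{t-1}+h^t/2=y-Tc^t .
\end{equation}
The vectors $c^t,\chi^t,\nu^t$ are odd in $y$, and hence centered. For $t\ge n$, the inequality $|\nu_a^t|\le\theta$ implies $\chi_a^t=0$.

\subsection{Sensitivity to the targets}

For $\tau\in\{\pm1\}^2$, let $y^{\mu,\tau}$ be $y$ with the targets of pair $\mu$ set to $\tau$. For a vector function $\Phi(y)$, let $J_\tau$ be the matrix with columns $\Phi(y^{\mu,\tau})-\Phi(y)$, and define
\[
[\Phi]=\max_{y,\tau}\|J_\tau\|.
\]
Then $[y]\le3$ and $[A\Phi]\le\|A\|[\Phi]$. For a smooth function $\psi$ applied to each coordinate,
\begin{equation}\label{eq:chain}
[\psi(\Phi)]\le\|\psi'\|_\infty[\Phi]+\|\psi''\|_\infty[\Phi]^2 .
\end{equation}
Indeed, the Taylor remainders form a matrix whose absolute row and column sums are at most $\|\psi''\|_\infty[\Phi]^2$, and Schur's test bounds its norm.

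For $t\le n$ we have $c^t=T^{t-1}y$. By \eqref{eq:nu} and \eqref{eq:chain}, there is a constant $K\ge\|\phi'\|_\infty$ such that, for $t\ge n$,
\[
[\chi^t],\ [c^1],\dots,[c^{t+1}]\le K_t:=K^{2^{t-n}}.
\]
In every case of Lemma~\ref{lem:learn}, $kK_k\le q^{-1/20}$.

We use two inequalities for a function $F$ of independent variables \cite[Eq.~(3.6) and Theorem 2]{BBLM}. First, $\operatorname{Var}F\le\sum_\mu\E(F-F_\mu)^2$ for any functions $F_\mu$ that do not depend on variable $\mu$. Second, for $r\ge2$,
\begin{equation}\label{eq:moment}
\|F-\E F\|_r\le4\sqrt r\,\big\|\sqrt{\mathcal V}\big\|_r,\qquad \mathcal V=\sum_\mu\E'(F-F'_\mu)^2 ,
\end{equation}
where $F'_\mu$ is obtained by resampling variable $\mu$, and $\E'$ averages over the resampling. Our variables are the pairs of targets. For $F=b\cdot\Phi$ we have $\mathcal V=\sum_\tau\Pp(\tau)\|J_\tau^\T b\|^2\le[\Phi]^2\|b\|^2$.

Call $y^{\mu,\tau}$ a \emph{neighbor} of $y$ if $\tau=(+,+)$ or $\tau=(-,-)$. Call an index $a$ \emph{safe} at pass $t$ if $\chi_a^t$ vanishes at $y$ and at all its neighbors. Let $\mathcal U_t$ be the set of unsafe indices. For $\Phi=\chi^t$ and these two values of $\tau$, the safe rows of $J_\tau$ vanish, so
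\begin{equation}\label{eq:safe}
\|J_\tau^\T b\|^2\le K_t^2\sum_{a\in\mathcal U_t}b_a^2 .
\end{equation}
Taking $F_\mu=F(y^{\mu,(+,+)})$ in the variance inequality gives
\begin{equation}\label{eq:variance}
\E(b\cdot\chi^t)^2\le K_t^2\,\|b\|^2\max_a\Pp(a\in\mathcal U_t).
\end{equation}

We say that \emph{level $\epsilon$ holds at pass $t$} if $\max_a\Pp(a\in\mathcal U_t)\le\epsilon$ and the event
\[
\Omega_t=\Big\{\sum_{a'\in\mathcal U_t}Z_{aa'}^2\le\epsilon\ \text{ for all }a\Big\}
\]
has probability $1-o(1)$. By \eqref{eq:variance}, it suffices to prove that level $q^{10}$ holds at pass $k-1$.

The following criterion establishes a level. Suppose that $\Phi\ge0$, that $[\Phi]$ is bounded in $N$, and that $\E\Phi_a\le\epsilon/2$ for all $a$. Suppose also that, with probability $1-o(1)$, we have $\Phi_a\ge1$ for all $a\in\mathcal U_t$. Then level $\epsilon$ holds. Indeed, the vector $(Z_{aa'}^2)_{a'}$ has sum at most $1$ and norm at most $N^{-1/3}$. So \eqref{eq:moment} with $r=4$, and a union bound over $a$, give the claim about $\Omega_t$. We will take $\Phi$ to be a sum of smooth cutoff functions, for which \eqref{eq:chain} bounds $[\Phi]$.

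\subsection{The first rounding}

At pass $n$ we have $\nu^n=By$, where $B=\Pi_--T^n$ is within $Cn\sqrt q$ of $-(-Z)^n$ in norm. Given which pairs of targets agree, each $\nu^n_a$ is a sum of independent symmetric signs with fixed coefficients. Its variance is at most $\sigma^2=2\max_a\sum_{a'}B_{aa'}^2$. We have
\[
\sigma\le\sqrt\alpha+C\sqrt q\quad(n=1),\qquad \sigma\le\sqrt2\,(0.9^n+Cn\sqrt q)\quad(\text{any }n).
\]

Passing to a neighbor changes $\nu_a^n$ by at most $4\max|B_{aa'}|$. This is below $\theta/2$ if $n=1$, and also if $n$ is a large constant. So $a$ is safe if $|\nu_a^n|\le\theta/2$. It is also safe if $s_a\ne0$ and $|\nu^n_a|\le1-3\theta$, because $s_a$ stays nonzero at every neighbor.

Apply the criterion first to a cutoff of $\nu_a^n$ between $\theta/4$ and $\theta/2$. Apply it again to $d_a^2$ plus a cutoff between $1-4\theta$ and $1-3\theta$. Hoeffding's inequality shows that each of the levels
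\begin{equation}\label{eq:start}
4e^{-\theta^2/(32\sigma^2)},\qquad 2q+4e^{-(1-4\theta)^2/(2\sigma^2)}
\end{equation}
holds at pass $n$, where $\sigma$ is replaced by the relevant upper bound.

\subsection{Later passes}

Suppose that level $\epsilon$ holds at a pass $t$ with $n\le t<k-1$, and that $K_t\sqrt\epsilon\le\theta/4$. Since $c^{t+1}=d-\chi^t$, Eq.~\eqref{eq:nu} gives
\[
\nu^{t+1}=-Z\chi^t+\Pi_-\chi^t+Ec^{t+1}.
\]
Also $\Pi_-\chi^t=\Pi_-\hat s^t$ and $\Pi_-h^t/2=\Pi_-Ec^t$. Using the Lipschitz constant of $\phi_t$ at each pass, we get
\[
|\nu_a^{t+1}|\le|(Z\chi^t)_a|+K_t\sum_{\Psi}|\Psi_a|,
\]
where $\Psi$ runs over the $t+1$ vectors $\Pi_-Ec^1,\dots,\Pi_-Ec^t,Ec^{t+1}$.

Each $\Psi$ is centered and has $[\Psi]\le C\sqrt qK_t\le q^{2/5}$. By \eqref{eq:moment},
\[
\Pp\big(|\Psi_a|\ge q^{1/4}\big)\le Ce^{-cq^{-3/10}} .
\]
For $F=(Z\chi^t)_a$ we always have $\mathcal V\le K_t^2$. On $\Omega_t$ we have $\mathcal V\le K_t^2(\epsilon+q)$, by \eqref{eq:safe} and because the two remaining values of $\tau$ have total probability $q$. We use \eqref{eq:moment} with $r$ a small multiple of $1/[K_t^2(\epsilon+q)]$. This $r$ does not depend on $N$, so the complement of $\Omega_t$ is negligible, and
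\[
\Pp\big(|(Z\chi^t)_a|\ge\theta/4\big)\le C\exp\Big(-\frac{c}{K_t^2(\epsilon+q)}\Big).
\]

On $\Omega_t$, passing to a neighbor changes $(Z\chi^t)_a$ by at most $K_t\sqrt\epsilon\le\theta/4$, again by \eqref{eq:safe}. It changes each $\Psi_a$ by at most $q^{2/5}$. Suppose that $|(Z\chi^t)_a|\le\theta/2$ and that all $|\Psi_a|\le2q^{1/4}$. Then, at $y$ and at all its neighbors,
\[
|\nu^{t+1}_a|\le3\theta/4+3kK_tq^{1/4}\le\theta ,
\]
so $a$ is safe at pass $t+1$. The criterion, applied to the sum of the corresponding cutoffs, shows that the level
\begin{equation}\label{eq:step}
C_1\exp\Big(-\frac{c_1}{K_t^2(\epsilon+q)}\Big)+q^{11}
\end{equation}
holds at pass $t+1$, for constants $c_1\le1\le C_1$.

Let $\epsilon_n$ be a level at pass $n$, and put $\Lambda=c_1/(4K^2\epsilon_n)$. If $\Lambda$ exceeds a suitable constant, then the level
\begin{equation}\label{eq:levels}
\max\Big\{q^{10},\ \frac{c_1}{4K_t^2\exp_{t-n}(\Lambda)}\Big\}
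\end{equation}
holds at every pass $n\le t\le k-1$. This follows by induction. If the current level is at most $q$, then \eqref{eq:step} is at most $q^{10}$. Otherwise \eqref{eq:step} is at most the larger of $q^{10}$ and $2C_1/\exp_{t-n+1}(\Lambda)^2$. For large $\Lambda$ we have $\exp_{t-n+1}(\Lambda)\ge8C_1K_{t+1}^2/c_1$ for all $t\ge n$, which closes the induction. The condition $K_t\sqrt\epsilon\le\theta/4$ is also maintained.

\subsection{Choice of parameters}

In case (i) of Lemma~\ref{lem:learn}, take $\theta=1/4$ and $n=1$. The first level in \eqref{eq:start} is at most $q^{10}$ if the constant in $\alpha=c/\ln(1/q)$ is small.

In case (ii), take $n=1$ and $\theta$ so small that $(1-4\theta)^2>1-\epsilon$. The second level in \eqref{eq:start} is then $o(1/\ln_{k-2}(1/q))$. Hence $\Lambda\ge10\ln_{k-2}(1/q)$ and $\exp_{k-2}(\Lambda)\ge q^{-10}$.

In case (iii), take $\theta=1/4$ and $n$ a large absolute constant. The first level in \eqref{eq:start} makes $\Lambda$ as large a constant as required. Then $\exp_{k-1-n}(\Lambda)\ge q^{-10}$ for $k=\ln^*(1/q)+C$.

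In the last two cases, \eqref{eq:levels} gives level $q^{10}$ at pass $k-1$. This completes the proof of Lemma~\ref{lem:learn}.

\end{document}
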